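# Optimal Lotteries for the Fair Division of Hereditary Set Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items are to be divided amongst $n\ge2$ equally entitled agents, whose values are additive on the independent sets of one common hereditary set system. We ask what fraction of its maximin share every agent can be promised *in expectation*, and we determine the answer $\rho_n$ for every $n$. We have $\rho_2=\frac56$ and $\rho_3=\frac{59}{75}$, and $\rho_n$ converges from above to $\rho=0.7145\ldots$, the positive root of $x^2=1-e^{-x}$. This improves on the guarantee of $1-\frac1e$ inherited from fractionally subadditive valuations, and it exceeds the upper bound of $\frac23$ for deterministic allocations. The optimal lottery, which may leave items unallocated, is truthful and envy-free in expectation. It cannot be computed efficiently: with polynomially many valuation queries the best guarantee is exactly $1-(1-\frac1n)^n$, and random serial dictatorship attains it.

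## 1 Introduction

Suppose that $n$ agents have equal claims to $m$ indivisible items. How much may each of them reasonably demand? A widely accepted answer is the *maximin share* of Budish [3]. This is the value an agent can secure by splitting the items into $n$ bundles and accepting the worst one. Even for additive valuations these demands may be incompatible [10], so one looks for the largest fraction of them that can always be met.

Li and Vetta [12] studied this question for *hereditary set systems*. Here each agent has its own item values, but one downward-closed family, common to all the agents, specifies which items can be used together. They obtained the fraction $\frac4{11}$ in polynomial time, given valuation oracles. Hummel [9] improved this to $\frac25$. He also proved that the fraction $\frac{n}{2n-1}$ always exists and that no fraction above $\frac23$ can be promised.

When indivisibility obstructs a fair outcome, the traditional remedy is to draw lots. Guarantees in expectation are well understood for the larger class of fractionally subadditive (XOS) valuations. Akrami et al. [2] studied them for the maximin share. Feige and Grinberg [7] observed that the rounding of Feige [5] gives the fraction $1-\frac1e$, even against a larger benchmark called the *maximum expectation share*; see also [6]. For $n$ agents this rounding gives
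$$\gamma_n=1-\left(1-\tfrac1n\right)^n .$$

A standard example shows that $\gamma_n$ is optimal for XOS valuations. The items are the points of $[n]^n$, each of unit value, and agent $i$ can use only sets on which the $i$th coordinate is constant. In this example each agent has a hereditary set system of its own. So what can a lottery achieve when, as in the model of Li and Vetta, the set system is shared? To our knowledge this has not been asked. Feige and Vondrák [8] beat $1-\frac1e$ by a small constant for submodular valuations, but hereditary valuations need not be submodular [12].

### 1.1 Our Results

For an integer $1\le r\le n$, let
$$g(r)=\frac nr\left(1-\left(1-\tfrac1n\right)^r\right),$$
and interpolate $g$ linearly between consecutive integers. Define $\rho_n$ by the equation
$$g(n\rho_n)=\rho_n .$$
Our main result is that, for a common hereditary set system and every $n\ge2$, the best guarantee in expectation is exactly $\rho_n$.

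| $n$ | $2$ | $3$ | $4$ | $\to\infty$ |
|---|---|---|---|---|
| $\gamma_n$ | $0.750$ | $0.704$ | $0.684$ | $0.632$ |
| $\rho_n$ | $\frac56\approx0.833$ | $\frac{59}{75}\approx0.787$ | $\frac{793}{1036}\approx0.765$ | $0.7145\ldots$ |

In Section 2 we describe the model and show that random serial dictatorship has guarantee $\gamma_n$. It needs only $n(m+1)$ valuation queries. The best earlier guarantee we know of for this oracle model, with or without randomization, is Hummel's $\frac25$.

In Section 3 we give a lottery with guarantee $\rho_n$ that is truthful and envy-free in expectation. Both guarantees hold against the maximum expectation share. We also obtain a deterministic result. When all maximin shares are positive, some allocation meets a $\rho_n$ fraction of them on average, even if value in excess of an agent's share is ignored.

In Section 4 we prove that $\rho_n$ is optimal in both senses, even against the maximin share and with no requirement of truthfulness. In Section 5 we show that improving on $\gamma_n$ by a constant takes exponentially many valuation queries.

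Our lotteries make no promise about an individual outcome. Thus the deterministic threshold, which lies between $\frac12$ and $\frac23$, remains open.

## 2 The Hereditary Lottery Problem

We first set up the model and then analyse a simple lottery.

### 2.1 The Model

Let $I=[n]$ be the set of agents and $J$ the set of $m$ items. A nonempty family $\mathcal F$ of subsets of $J$, called *independent* sets, is closed under taking subsets. Agent $i$ has a value $v_{i,j}\ge0$ for item $j$, and
$$v_i(S)=\max_{T\in\mathcal F,\ T\subseteq S}\ \sum_{j\in T}v_{i,j}.$$
An *allocation* is a list $(S_1,\dots,S_n)$ of disjoint bundles, which need not cover $J$. A *lottery* is a random allocation. Maximizing over partitions $(P^1,\dots,P^n)$ of $J$, with empty parts allowed, the maximin share and the maximum expectation share are
$$\mathtt{MMS}(i)=\max\ \min_\ell v_i(P^\ell),\qquad \mathtt{MES}(i)=\max\ \frac1n\sum_\ell v_i(P^\ell).$$
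Clearly $\mathtt{MES}(i)\ge\mathtt{MMS}(i)$.

A *packing* is a list of $n$ disjoint independent sets. Every partition can be shrunk to a packing with the same values, and every packing extends to a partition. So agent $i$ has an *optimal packing* $(P_i^1,\dots,P_i^n)$, whose union $U_i$ satisfies
$$\mathtt{MES}(i)=\frac1n\sum_{j\in U_i}v_{i,j}\ \ge\ \frac1n\sum_{j\in U}v_{i,j}\quad\text{for the union $U$ of any packing.}\tag{1}$$

For questions of incentives, $\mathcal F$ is public and the item values are private. A procedure is *truthful in expectation* if no agent can raise its expected value by misreporting, whatever the others report. A lottery is *envy-free in expectation* if $\mathbb E[v_i(S_i)]\ge\mathbb E[v_i(S_k)]$ for all $i$ and $k$. Throughout, $\beta=1-\frac1n$.

### 2.2 A Simple Lottery

Our first procedure is the classical random serial dictatorship [1].

> **Procedure 1: Random Serial Dictatorship**
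>
> Order the agents uniformly at random. In this order, give each agent a most valuable independent subset of the remaining items.

Each turn needs at most $m+1$ valuation queries [9, Lemma 2.1]. Start with all the remaining items, scan them in a fixed order, and delete an item whenever this preserves the agent's value. The final set is independent, since an item outside its best independent subset would have been deleted. The procedure is also truthful for every order, because an agent's report cannot affect what remains at its turn.

### 2.3 A Simple Analysis

With different set systems, the first agent might take every item whilst the others can use only one item each. With a common set system, anything that is taken before agent $i$'s turn is a bundle that $i$ could have used in full.

**Theorem 1.** *Procedure 1 gives every agent $i$ expected value at least $\gamma_n\cdot\mathtt{MES}(i)$.*

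*Proof.* Condition on the relative order of the other agents, and run the procedure without $i$. Let $B_1,\dots,B_{n-1}$ be the bundles taken. For $1\le t\le n$, put $J_t=J\setminus(B_1\cup\dots\cup B_{t-1})$ and $y_t=v_i(J_t)$. The position of $i$ is uniform, and in position $t$ it obtains $y_t$.

For $t<n$, the set $B_t$ is an independent subset of $J_t$, so $\sum_{j\in B_t}v_{i,j}\le y_t$. Write $M=\mathtt{MES}(i)$ and $Y_t=y_1+\dots+y_t$. The sets $P_i^\ell\cap J_t$ are independent, and hence
$$ny_t\ \ge\sum_{j\in U_i\cap J_t}v_{i,j}\ \ge\ nM-Y_{t-1}.$$
This is the recurrence familiar from greedy covering [14]. It gives $nM-Y_t\le\beta\,(nM-Y_{t-1})$, so $Y_n/n\ge(1-\beta^n)M$. ∎

## 3 An Improved Lower Bound

We now use the common set system to go beyond $\gamma_n$.

**Theorem 2.** *There is a lottery that gives every agent $i$ expected value $\rho_n\cdot\mathtt{MES}(i)$. It is truthful and envy-free in expectation.*

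We explain the idea before giving the proof. Let $r_j$ be the number of agents $i$ with $j\in U_i$, and consider two ways to use the optimal packings.

In the first, each agent claims a random part of its own packing and disputes are settled by lot. This is the usual contention resolution [5, 8]. It works well for items with small $r_j$.

In the second, one random agent acts as the divider and its parts are dealt out at random. As in Hummel's lone divider argument [9], the point is that these parts are independent for everybody. An item is now wasted unless both the divider and the recipient want it, so this works well for items with large $r_j$.

We will show that a single coin toss between the two methods serves all items at once. We then discard items to make the allocation probabilities exact, a device for obtaining truthfulness due to Lavi and Swamy [11].

### 3.1 Choosing the Coin

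**Lemma 1.** *The function $g$ is convex and strictly decreasing on $[1,n]$. The number $\rho_n$ is well defined, and $\gamma_n<\rho_n<1$. Moreover, $\rho_n\ge\rho>\frac57$ and $\rho_n\to\rho$.*

*Proof.* At integers, $g(r)=n\int_\beta^1t^{r-1}\,dt$. This expression is convex and strictly decreasing in $r$, and so is its interpolation. Since $g(1)=1$ and $g(n)=\gamma_n<1$, the function $g(nx)-x$ has a unique zero $\rho_n$ in $(\frac1n,1)$. Furthermore, $\rho_n=g(n\rho_n)>g(n)=\gamma_n$.

Let $G(x)=(1-e^{-x})/x=\int_0^1e^{-xt}\,dt$. This function is convex and decreasing, with $G(\rho)=\rho$ and $G(\frac57)>\frac57$. As $\beta^r\le e^{-r/n}$, we have $g(r)\ge G(r/n)$ at integers. By the convexity of $G$, the same holds on all of $[1,n]$. Thus $\rho_n\ge G(\rho_n)$, that is, $\rho_n\ge\rho$. Finally, $g(nx)\to G(x)$ uniformly on $[\frac12,1]$, so $\rho_n\to\rho$. ∎

Put $r^*=\lfloor n\rho_n\rfloor$, so that $1\le r^*\le n-1$. Define $\theta\in(0,1)$ and a function $p$ by
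$$\frac{\theta}{1-\theta}=n\big(g(r^*)-g(r^*+1)\big),\qquad p(r)=\theta\cdot\frac rn+(1-\theta)\cdot g(r).$$
For large $n$, the value of $\theta$ is about $0.24$.

**Lemma 2.** *For all $1\le r\le n$, we have $p(r)\ge\rho_n$.*

*Proof.* The function $p$ is convex. By the choice of $\theta$ it is constant on $[r^*,r^*+1]$, so it attains its minimum there. This interval contains $n\rho_n$, and $p(n\rho_n)=\rho_n$. ∎

### 3.2 Proof of the Improved Bound

> **Procedure 2: Divide or Claim**
>
> 1. Find an optimal packing for each agent.
> 2. With probability $\theta$, *divide*. Choose an agent $k$ and a permutation $\pi$ of $[n]$, independently and uniformly. Assign $P_k^{\pi(i)}\cap U_i$ to each agent $i$.
> 3. Otherwise, *claim*. Each agent independently claims a uniformly random part of its own packing. Assign each claimed item to a uniformly random claimant.
> 4. Keep each assigned item $j$ with probability $\rho_n/p(r_j)$, and discard it otherwise.

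Step 4 is well defined by Lemma 2.

**Lemma 3.** *Procedure 2 outputs disjoint independent sets $S_i\subseteq U_i$ such that $\Pr[j\in S_i]=\rho_n/n$ for every $j\in U_i$.*

*Proof.* The bundles are disjoint by construction. Each lies inside a part of some packing, so each is independent. Fix $j\in U_i$ and let $r=r_j$.

If we divide, then $j\in U_k$ with probability $r/n$. In that case the part containing $j$ goes to $i$ with probability $1/n$.

If we claim, then $r$ agents each claim $j$ independently with probability $1/n$. So $j$ is assigned with probability $1-\beta^r$. By symmetry, it goes to $i$ with probability $(1-\beta^r)/r=g(r)/n$.

Altogether, $j$ is assigned to $i$ with probability $p(r)/n$. Step 4 reduces this to $\rho_n/n$. ∎

*Proof of Theorem 2.* Every valuation is additive on independent sets. So, for any agents $i$ and $k$, Lemma 3 gives
$$\mathbb E[v_i(S_k)]=\frac{\rho_n}{n}\sum_{j\in U_k}v_{i,j}.$$
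By (1), this is at most $\rho_n\cdot\mathtt{MES}(i)$, with equality when $k=i$. This proves the guarantee and envy-freeness.

Lemma 3 did not use the optimality of the packings. Hence, whatever the others report, a report that produces a packing with union $U$ gives agent $i$ true expected value $\frac{\rho_n}{n}\sum_{j\in U}v_{i,j}$. By (1), the truthful report maximizes this. ∎

### 3.3 A Deterministic Consequence

A large expectation might be caused by a rare bundle worth many times the agent's share. The next theorem shows that the average guarantee survives when such windfalls are ignored.

**Theorem 3.** *If every maximin share is positive, then there is an allocation with*
$$\frac1n\sum_{i\in I}\min\left\{1,\ \frac{v_i(S_i)}{\mathtt{MMS}(i)}\right\}\ \ge\ \rho_n.$$

*Proof.* We normalize as in [12]. Give each agent $i$ a packing whose parts all have value at least $\mathtt{MMS}(i)$. Choose weights $0\le\hat v_{i,j}\le v_{i,j}/\mathtt{MMS}(i)$ that sum to exactly $1$ on each part and vanish outside the packing. For $t\ge0$, let $r_j(t)$ be the number of agents with $\hat v_{i,j}>t$.

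Run Steps 2 and 3 with these packings, but give each claimed item to a claimant of largest weight. If we claim, credit agent $i$ with $\sum_{j\in S_i}\hat v_{i,j}$. If agent $k$ divides, credit $i$ with $\sum_{j\in S_i}\min\{\hat v_{i,j},\hat v_{k,j}\}$. In the first case $S_i$ lies in one of $i$'s parts, and in the second it lies in one of $k$'s parts. So the credit never exceeds $\min\{1,v_i(S_i)/\mathtt{MMS}(i)\}$.

If we claim, the credit produced by item $j$ exceeds $t$ with probability $1-\beta^{r_j(t)}$. If we divide, it does so with probability $(r_j(t)/n)^2$. By Lemma 2, for every integer $0\le r\le n$,
$$\theta\,(r/n)^2+(1-\theta)(1-\beta^r)\ \ge\ \rho_n\cdot r/n.$$
Therefore the expected total credit is at least
$$\frac{\rho_n}n\sum_j\int_0^\infty r_j(t)\,dt=\frac{\rho_n}n\sum_{i,j}\hat v_{i,j}=n\rho_n.$$
Some outcome attains at least this expectation. ∎

## 4 An Upper Bound

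We now show that Theorems 2 and 3 are tight for every number of agents.

**Theorem 4.** *For every $n\ge2$ there is an instance in which $\mathtt{MMS}(i)=\mathtt{MES}(i)=1$ for all $i$, and every allocation satisfies $\frac1n\sum_iv_i(S_i)\le\rho_n$. In particular, every lottery gives some agent expected value at most $\rho_n$.*

We build an instance on which dividing and claiming are equally good. The difficulty is to exclude the hybrid allocations, which use several dividers at once.

### 4.1 The Set System

In this section $r$ ranges over $\{r^*,r^*+1\}$. Choose weights $\lambda_r\ge0$ with $\sum_r\lambda_r=1$ and $\sum_r\lambda_r r=n\rho_n$. Since $g$ is linear on $[r^*,r^*+1]$,
$$\sum_r\lambda_r\,\frac rn=\rho_n=\sum_r\lambda_r\,g(r).\tag{2}$$

There is an item $(R,y)$ for every set $R\subseteq I$ of size $r^*$ or $r^*+1$ and every labelling $y:R\to[n]$. A total weight of $n^2\lambda_r/r$ is spread evenly over the items with $|R|=r$. Agent $i$ values $(R,y)$ at its weight if $i\in R$, and at zero otherwise. A set is independent if it is contained in one of the sets
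$$P_k^\ell=\{(R,y):k\in R,\ y(k)=\ell\},\qquad k,\ell\in[n].$$
For each $\ell$ we have $v_i(P_i^\ell)=\sum_r\frac{n^2\lambda_r}{r}\cdot\frac rn\cdot\frac1n=1$. These $n$ sets are disjoint and contain every item that $i$ values. Thus $\mathtt{MMS}(i)=\mathtt{MES}(i)=1$.

Let $\mathbb E_r$ denote expectation over a uniformly random $r$-subset $R$ of $I$, and let $z_i$ be the indicator of $i\in R$. For a function $\phi$ of $R$, and a map $\kappa:I\to I$, define
$$\langle\phi\rangle=\sum_r\frac{n\lambda_r}{r}\,\mathbb E_r[\phi],\qquad \Phi_\kappa(R)=\prod_{k\in R}\left(1-\frac{|R\cap\kappa^{-1}(k)|}{n}\right).$$

**Lemma 4.** *For every allocation there is a map $\kappa$ with $\frac1n\sum_iv_i(S_i)\le\langle1-\Phi_\kappa\rangle$.*

*Proof.* We may shrink each $S_i$ to an independent set of the same value that contains only items valued by $i$. Then $S_i\subseteq P_{\kappa(i)}^{\ell(i)}$ for some $\kappa(i)$ and $\ell(i)$, and $\sum_iv_i(S_i)$ is the weight of the allocated items.

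An item $(R,y)$ can belong to $S_i$ only if $i\in R$, $\kappa(i)\in R$ and $y(\kappa(i))=\ell(i)$. So it is unallocated if, for every $k\in R$, the label $y(k)$ avoids the set $\{\ell(i):i\in R\cap\kappa^{-1}(k)\}$. For fixed $R$, at least a $\Phi_\kappa(R)$ fraction of the labellings have this property. Summing the weights and dividing by $n$ proves the lemma. ∎

### 4.2 Reducing to One Divider

It remains to minimize $\langle\Phi_\kappa\rangle$. Call agent $i$ a *leader* if $\kappa(i)=i$. Otherwise, say that $i$ *follows* $\kappa(i)$.

**Claim 1.** *Some minimizing map has the property that only leaders are followed.*

*Proof.* Take a minimizing map with as many leaders as possible. Suppose that $i$ follows $k$ and $k$ follows $h$, where possibly $h=i$. Define $\kappa'$ by $\kappa'(k)=k$ and $\kappa'(i)=h$, leaving the other values unchanged. The map $\kappa'$ has more leaders. So we obtain a contradiction if $\langle\Phi_{\kappa'}\rangle\le\langle\Phi_\kappa\rangle$.

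We have exchanged the images of $i$ and $k$. Hence $\Phi_{\kappa'}(R)=\Phi_\kappa(R)$ if $R$ contains both of these agents or neither. The other sets come in equally likely pairs $Q\cup\{k\}$ and $Q\cup\{i\}$, where $Q\subseteq I\setminus\{i,k\}$. For each agent $a$, write $q_a=|Q\cap\kappa^{-1}(a)|/n$.

Suppose that $h\notin Q$. Then, in either set of the pair, $\kappa$ maps the added agent outside the set, so that agent is counted in no factor. Passing to $\kappa'$ cannot increase either product.

Suppose instead that $h\in Q$. Apart from the common factor $\prod_{a\in Q\setminus\{h\}}(1-q_a)\ge0$, the two products sum to
$$\begin{aligned}
&(1-q_k)\left(1-q_h-\tfrac1n\right)+(1-q_i)(1-q_h)&&\text{under }\kappa,\\
&\left(1-q_k-\tfrac1n\right)(1-q_h)+(1-q_i)\left(1-q_h-\tfrac1n\right)&&\text{under }\kappa'.
\end{aligned}$$
The first sum minus the second is $\frac1n(1+q_k-q_h-q_i)$. This is nonnegative, because $h\ne i$ implies $q_h+q_i\le1$. ∎

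**Claim 2.** *Some minimizing map has the further property that at most one leader has followers.*

*Proof.* Start from a map given by Claim 1, and suppose that distinct leaders $h$ and $k$ both have followers. Let $A$ and $B$ be the numbers of their respective followers that lie in $R$. Then
$$\Phi_\kappa=C\cdot\left(1-\frac{z_h(1+A)}n\right)\left(1-\frac{z_k(1+B)}n\right),$$
where $C\ge0$ depends only on the membership of agents outside these two groups. Let $\kappa'$ transfer all the followers of $k$ to $h$. Expanding both products gives
$$\Phi_\kappa-\Phi_{\kappa'}=C\cdot\left(\frac{(z_h-z_k)B}{n}+\frac{z_hz_kAB}{n^2}\right).$$
The first term has mean zero, as exchanging $h$ and $k$ in $R$ preserves $B$ and $C$. The second term is nonnegative. So $\kappa'$ is also minimizing, and we may repeat the transfer. ∎

### 4.3 Proof of the Upper Bound

For $0\le f\le n-1$, let $N(f)$ be the value of $\langle\Phi_\kappa\rangle$ when $f$ agents follow agent $1$ and all the remaining agents are leaders. By symmetry, it does not matter who the followers are.

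**Lemma 5.** *The sequence $N(0),\dots,N(n-1)$ is concave.*

*Proof.* We may assume that $n\ge3$, so $r^*\ge2$. Fix $0\le f\le n-3$. Split $I\setminus\{1\}$ into $f$ followers, two special agents $u$ and $u'$, and $n-3-f$ leaders. Let $A$ and $X$ count the members of $R$ in the first and last of these groups. By symmetry,
$$N(f+2)-2N(f+1)+N(f)=\langle\Phi_{\{u,u'\}}-\Phi_{\{u\}}-\Phi_{\{u'\}}+\Phi_\emptyset\rangle,$$
where the subscript lists the special agents that follow agent $1$, the others being leaders.

The expression inside the brackets vanishes unless $u,u'\in R$. If both lie in $R$ and $t$ of them are followers, the product equals
$$\beta^{X+2-t}\left(1-\frac{z_1(1+A+t)}n\right).$$
Its second difference over $t=0,1,2$ is $\beta^X/n^2$ when $z_1=0$. It is $-\left(1+\frac{1+A}n\right)\beta^X/n^2$ when $z_1=1$. Hence it suffices to prove that
$$\big\langle z_uz_{u'}\,\beta^X(2z_1-1)\big\rangle\ge0.\tag{3}$$

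Fix $r$ and condition on $u,u'\in R$, an event of probability $\frac{r(r-1)}{n(n-1)}$. The rest of $R$ is a uniform $(r-2)$-subset of the other $n-2$ agents. Thus $2z_1-1$ has conditional mean $\frac{2r-n-2}{n-2}$. Including agent $1$ leaves one place fewer for the others, which makes $X$ stochastically smaller. So $z_1$ and $\beta^X$ have nonnegative conditional covariance.

Let $e_r\in[\beta^{n-3},1]$ be the conditional mean of $\beta^X$. We conclude that the left side of (3) is at least
$$\frac1{(n-1)(n-2)}\sum_r\lambda_r\,(r-1)(2r-n-2)\,e_r.\tag{4}$$
Both terms of the sum are nonnegative if $r^*\ge\frac n2+1$. This holds for $n\ge6$, since then $r^*\ge\lfloor5n/7\rfloor\ge\frac n2+1$. It also holds for $n=4$, where $g(3)=\frac{37}{48}>\frac34$ gives $r^*=3$. Two cases remain.

- If $n=3$, then $g(2)=\frac56$ and $g(3)=\frac{19}{27}$, so $3\rho_3=\frac{59}{25}$. Thus $\lambda_2=\frac{16}{25}$, $\lambda_3=\frac9{25}$ and $e_2=e_3=1$. The sum in (4) is $-\frac{16}{25}+\frac{18}{25}>0$.
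- If $n=5$, then $5\rho_5\ge\frac{25}7$ and $g(4)=0.738<\frac45$. Thus $r^*=3$ and $\lambda_4\ge\frac47$. The sum is at least $-2\cdot\frac37+3\cdot\frac47\cdot\frac{16}{25}>0$. ∎

*Proof of Theorem 4.* By Claims 1 and 2 and Lemma 5, the minimum of $\langle\Phi_\kappa\rangle$ is $N(0)$ or $N(n-1)$.

When $f=0$, every agent is a leader and $1-\Phi_\kappa=1-\beta^{|R|}$. So $\langle1-\Phi_\kappa\rangle=\sum_r\lambda_rg(r)$.

When $f=n-1$, we have $1-\Phi_\kappa=z_1|R|/n$. So $\langle1-\Phi_\kappa\rangle=\sum_r\lambda_rr/n$.

By (2), both values equal $\rho_n$. Lemma 4 completes the proof. ∎

## 5 The Limits of a Polynomial Time Implementation

Procedure 2 is efficient once the optimal packings are known. However, a valuation oracle need not reveal them. In fact, with such oracles no efficient procedure improves on Procedure 1.

**Theorem 5.** *Fix $n\ge2$ and $\varepsilon>0$, and let $m$ be a sufficiently large multiple of $n$. No randomized algorithm that accesses the instance through at most $e^{\varepsilon^2m/(4n)}$ valuation queries can guarantee every agent expected value $(\gamma_n+\varepsilon)\cdot\mathtt{MMS}(i)$. This holds even for identical agents with unit item values.*

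We hide a random partition, as Mirrokni, Schapira and Vondrák [13] did to obtain the same constant for submodular welfare. Our task is to do the hiding with a hereditary set system.

### 5.1 A Decoy Set System

Arrange the items in $K=m/n$ rows of $n$ items each, all of unit value. Put $\delta=\varepsilon/2$ and $L=(1+\delta)K+1$. Give row $s$ the capacity
$$c(s)=\left\lceil\frac{n(L-s)}{n-1}\right\rceil.$$
The *decoy* $\mathcal F_0$ consists of the empty set and all sets $T$ with $|T|\le c(s)$, where $s$ is the last row that $T$ meets. It is hereditary because $c$ is nonincreasing. Let $v^0$ be its valuation.

**Claim 3.** *Every allocation satisfies $\sum_iv^0(S_i)\le\gamma_n\, n(L+1)$.*

*Proof.* Replace each bundle by a largest independent subset. List the nonempty ones as $T_1,T_2,\dots$ in order of their last rows $s_1\le s_2\le\cdots$. Let $W_t=|T_1|+\dots+|T_t|$. The first $t$ sets lie in the first $s_t$ rows, so $W_t\le ns_t$. Therefore
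$$(n-1)|T_t|\ \le\ n(L+1-s_t)\ \le\ n(L+1)-W_{t-1}-|T_t|.$$
This rearranges to $n(L+1)-W_t\ge\beta\,\big(n(L+1)-W_{t-1}\big)$. There are at most $n$ sets, so the claim follows. ∎

Now colour each row by an independent, uniformly random bijection with $[n]$. Add the colour classes $C_1,\dots,C_n$ and their subsets to $\mathcal F_0$. The new valuation is
$$v(S)=\max\Big\{v^0(S),\ \max_\ell|S\cap C_\ell|\Big\},$$
and its maximin share is $K$.

**Claim 4.** *For every fixed set $S$, we have $\Pr[v(S)\ne v^0(S)]\le ne^{-2\delta^2K}$.*

*Proof.* If $S\in\mathcal F_0$ then both values are $|S|$. Otherwise, write $S^{(s)}$ for the part of $S$ in the first $s$ rows, and take the least $s$ with $S^{(s)}\notin\mathcal F_0$. Then $|S^{(s)}|>c(s)$, and any $c(s)$ of these items form a member of $\mathcal F_0$. So $y=v^0(S)$ satisfies both $y\ge c(s)$ and $y\ge|S^{(s-1)}|$. The first inequality gives
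$$K-s+1\ \le\ y-\frac yn-\delta K.$$
A colour class has exactly $K-s+1$ items in rows $s,\dots,K$. Hence $|S\cap C_\ell|>y$ requires $|S^{(s-1)}\cap C_\ell|>\frac yn+\delta K$. The left side is a sum of at most $K$ independent indicators, one for each row, and its mean is at most $y/n$. Hoeffding's inequality bounds the probability of this event by $e^{-2\delta^2K}$. Now sum over the $n$ colours. ∎

*Proof of Theorem 5.* Let $Q=e^{\delta^2K}$ be the query bound. Fix the random bits of the algorithm and run it on the decoy. Its queries and output bundles form a list of at most $Q+n$ sets, chosen independently of the colouring.

By Claim 4, the valuations $v$ and $v^0$ agree on the whole list except with probability $n(Q+n)e^{-2\delta^2K}$. When they agree, the algorithm behaves identically on $v$, and Claim 3 bounds the total value of its output. When they do not, the total value is at most $nK$.

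Average over the random bits, the colourings and the agents. The expected fraction of the maximin share received is at most
$$\gamma_n\left(1+\delta+\frac2K\right)+n(Q+n)e^{-2\delta^2K}.$$
For large $K$ this is less than $\gamma_n+\varepsilon$. So, for some colouring, some agent falls short. ∎

### 5.2 Explicit Set Systems

When $n$ is part of the input, the barrier persists even if the set system is written out.

**Theorem 6.** *Let $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm guarantees every agent expected value $(1-\frac1e+\varepsilon)\cdot\mathtt{MMS}(i)$ for all $n$, even given a list of the maximal independent sets.*

*Proof.* We use the following form of Feige's theorem on maximum coverage [4]; see also [8]. Fix $\delta>0$. Given an integer $n$ and a family of equal-sized subsets of $J$, it is NP-hard to distinguish between two cases:

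- some $n$ of the sets partition $J$;
- no $n$ of the sets cover more than a $1-\frac1e+\delta$ fraction of $J$.

Take $\delta=\varepsilon/2$. Let these sets be the maximal independent sets, and take $n$ agents with unit values. In the second case the total value never exceeds $(1-\frac1e+\delta)m$. In the first case every maximin share is $m/n$, so the algorithm has expected total value at least $(1-\frac1e+2\delta)m$. As the total is at most $m$, it exceeds $(1-\frac1e+\delta)m$ with probability at least $\delta$. This separates the cases with one-sided error. ∎

## 6 Conclusion

Sharing a hereditary set system raises the best guarantee in expectation from $\gamma_n$ to exactly $\rho_n$. With polynomially many valuation queries, the best guarantee is exactly $\gamma_n$.

Three questions remain. First, can the guarantee $\rho_n$ be combined with a constant fraction of the maximin share in every outcome? Feige's transformation [6], applied to Hummel's theorem, gives half of the maximin share in every outcome, but its stated guarantee in expectation is only one fifth of the maximum expectation share. Second, Theorem 3 caps values at the maximin share but bounds only their average. Is there a lottery that gives *each* agent a $\rho_n$ fraction in expected capped value? Third, how does the optimal guarantee fall from $\rho_n$ to $\gamma_n$ as the number of distinct set systems grows from one to $n$?
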